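\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\btau}{\bm{\tau}}
\newcommand{\uh}{\mathord{\upharpoonright}}
\newcommand{\cA}{\mathcal{A}}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Logarithmic-Space Randomness in\\ Stochastic Chemical Reaction Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much randomness an \emph{individual trajectory} of a stochastic chemical reaction network needs in order to obey the ergodic theorem. Randomness is measured by the work space of gamblers that bet on the trajectory and may re-read any part of it whose address they can write down. Rate constants are rational throughout. For positive recurrent networks with \emph{finite flux}, meaning a finite mean number of reactions per unit time, the answer is logarithmic space.

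On \emph{every} logspace random trajectory of such a network, reactions do not accumulate in finite time, and each observable dominated by an integrable polynomial has the correct time average. Polynomial observables with integer coefficients also obey the law of the iterated logarithm, under the usual second moment condition. We assume no rate of convergence and no computability of the stationary distribution. The proofs rest on a transfer theorem for arbitrary networks: a law that can be monitored in logarithmic space, and that is violated after the $n$th reaction with probability $O(n^{-\varepsilon})$, is violated only finitely often on every logspace random trajectory.

Neither the space bound nor the flux condition can be dropped. One positive recurrent network with finite flux has a trajectory that defeats all sublogarithmic-space gamblers and yet blows up in finite time. Without finite flux, no computable space bound suffices for all positive recurrent networks.
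\end{abstract}

\section{Introduction}\label{sec:intro}

Stochastic chemical reaction networks serve both as models of small populations of molecules and as a programming language for molecular computation. An experiment or a simulation produces a single trajectory of such a network, and the network's stationary behavior is then read off from time averages along that trajectory. The ergodic theorem justifies this practice for almost every trajectory, but it does not say for which ones.

Huang, Lutz, Lutz, and Migunov \cite{HLLM} defined the algorithmic randomness of an individual trajectory of a continuous-time Markov chain. They proved that a random trajectory of a reaction network with bounded molecular counts is \emph{non-Zeno}, that is, its sojourn times have an infinite sum. They based their definition on martingales so that one could go on to ask \emph{how much} randomness a given law requires. As models for answers they recalled three results on binary sequences. Birkhoff's ergodic theorem holds at the level of Martin-L\"of randomness \cite{Vyu98}, the law of the iterated logarithm holds at the level of polynomial time \cite{Wan96}, and the strong law of large numbers holds at the level of finite automata \cite{SS72}.

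In this paper we answer the question for the ergodic theorem and the non-Zeno property in positive recurrent networks with rational rate constants. The \emph{flux} of such a network is its mean number of reactions per unit time at stationarity. If the flux is finite, then it suffices to be random for deterministic gamblers that use $O(\log n)$ space during the first $n$ reactions (Theorem~\ref{thm:ergodic}). This amount of randomness also yields the law of the iterated logarithm for simple observables under a second moment condition (Theorem~\ref{thm:lil}). Space $o(\log n)$ does not suffice, and if the flux may be infinite, then no computable space bound suffices (Theorem~\ref{thm:lower}). Our gamblers look back at the past by writing down addresses. Below logarithmic space they are therefore close to being one-way, as finite-state gamblers are, and the lower bound refers to this model.

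It is not evident that \emph{any} fixed resource bound should suffice. Reaction networks can simulate Turing machines \cite{SCWB08,CDS16}. A network can thus toss a few coins, store the outcomes, and let its fate depend on whether they match the result of a long computation that no efficient gambler could have anticipated. What saves the gambler is that a network has finitely many species, so that its state after $n$ reactions holds only $O(\log n)$ bits. We show that this limits how much luck a random trajectory can store for later use.

The closest earlier work concerns effective ergodic theorems for general dynamical systems. G\'acs, Hoyrup, and Rojas \cite{GHR11} characterized Schnorr randomness by typicality for a class of computable mixing systems, so no fixed resource bound is enough in that generality. Nandakumar and Pulari \cite{NP} proved resource-bounded ergodic theorems that use polynomial-space or exponential-time randomness together with an assumption on the speed of convergence. Our systems are more special than theirs, but we need only logarithmic space and no such assumption. Our positive results hold in particular for polynomial-time random trajectories, and to our knowledge they are new at that level as well.

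We proceed as follows. In section~\ref{sec:gamblers} we define space-bounded randomness of trajectories. In section~\ref{sec:forecast} we show that a deterministic logspace gambler can forecast the network polynomially far into the future. It runs Nisan's generator \cite{Nis92} on a seed taken from the digits of earlier \emph{sojourn times}. The generator, and the fact that its seeds can be checked in logarithmic space, are due to Nisan \cite{Nis92,Nis93,Nis94}. The use of resource-bounded random sequences in place of coin tosses goes back to Lutz \cite{Lut90}; see also \cite{Str97}. We obtain a logspace analog of L\'evy's conditional Borel--Cantelli lemma which, unlike the resource-bounded Borel--Cantelli lemma of \cite{Lut92}, needs no modulus of convergence.

Section~\ref{sec:transfer} contains the central argument, the bound on stored luck, and the resulting transfer theorem for arbitrary networks. In section~\ref{sec:ergodic} we prove the ergodic theorem and the law of the iterated logarithm. By recent work on positive recurrence \cite{CC26,PDZL26}, the ergodic theorem applies to every weakly reversible network with rational rate constants. In section~\ref{sec:gillespie} we construct one deterministic sequence of numbers, computable in quasipolynomial time, on which Gillespie's algorithm obeys these laws for all the networks that they cover. In section~\ref{sec:zeno} we prove the lower bounds.

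\section{Space-bounded randomness of trajectories}\label{sec:gamblers}

\subsection{Networks and trajectories}

In this paper a \emph{chemical reaction network} (\emph{CRN}) on $d$ species consists of an initial state in $\N^d$ and a finite set of \emph{reactions} $(r,p,k)$, where $r,p\in\N^d$ are distinct and the \emph{rate constant} $k$ is a positive rational. In state $q$, this reaction has rate
\[k\prod_{i=1}^d q(i)\,(q(i)-1)\cdots(q(i)-r(i)+1),\]
and it leads to the state $q+p-r$. We write $\lambda_q$ for the sum of the rates in $q$, and we call $q$ \emph{terminal} if $\lambda_q=0$. The network stays in a nonterminal state $q$ for an exponential \emph{sojourn time} of rate $\lambda_q$, and then performs a reaction chosen with probability proportional to its rate. The successive states form the \emph{jump chain}.

Numbers are written in binary, and $\log$ has base 2. Molecular counts after $n$ reactions are $O(n)$. Rates are integer multiples of a fixed positive rational, are polynomially bounded, and are computable in linear space. In particular, $\lambda_q$ is bounded away from 0 on nonterminal states.

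We are concerned only with behaviors that do not terminate. Accordingly, a \emph{trajectory} is an infinite sequence $\btau=((q_n,t_n)\mid n\in\N)$ in which $q_0$ is the initial state, each jump from $q_n$ to $q_{n+1}$ has positive probability, and each $t_n\in(0,\infty)$. It is \emph{Zeno} if $\sum_n t_n<\infty$.

Following \cite{HLLM}, we encode $t_n$ by the nonterminating binary expansion $u_n\in\{0,1\}^\omega$ of
\[U_n=1-e^{-\lambda_{q_n}t_n}.\]
Under the law of the network, all these \emph{digits} are independent fair bits, and they are independent of the jump chain. When computing probabilities, we let a terminal state repeat forever, accompanied by dummy fair digits.

\subsection{Gamblers}

The \emph{transcript} of $\btau$ is a sequence of \emph{symbols}, divided into \emph{stages} $n=0,1,\ldots$. Stage $n$ lists the $(n+1)$st digit of each of $u_0,\ldots,u_{n-1}$, then the state $q_n$, and then the first $n+1$ digits of $u_n$. The \emph{address} of a symbol is its stage number together with its position in the stage. We write $\btau\uh n$ for stages $0,\ldots,n-1$. This is the partial specification used in \cite{HLLM}, with $n$ states and $n$ digits of each of $n$ sojourn times.

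A \emph{gambler} is a deterministic Turing machine that makes a move before each symbol and keeps its work tapes between moves. On read-only tapes it sees the latest symbol, the latest state, and the type and address of the next symbol. It may also have any earlier symbol placed on a read-only tape by writing that symbol's address on a work tape. A move is either a pass or a rational probability distribution, written on a work tape, over the possible values of the next symbol. Here a state is named by the jump that leads to it. The entries of the distribution are the \emph{stakes}. The gambler's capital starts at 1 and is unchanged by a pass. Otherwise it is multiplied by the stake on the actual symbol, divided by the conditional probability of that symbol. Gamblers pass after a terminal state.

A gambler \emph{succeeds} on $\btau$ if its capital at the ends of stages is unbounded. It is an \emph{$s$-space gambler} if it uses $O(s(n))$ work cells in stages $0,\ldots,n$, uniformly over transcripts. A trajectory is \emph{$s$-space random} if no $s$-space gambler succeeds on it. When $s(n)=\log(n+2)$, we say \emph{logspace random}.

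A logspace gambler can address the whole past, so it can make any bet that is computable from the past in logarithmic space. Its capital at the ends of stages is a polynomial-time computable martingale in the sense of \cite{HLLM}. Hence algorithmically random trajectories and polynomial-time random trajectories are logspace random.

Our positive results use only bets of the following kind, which we call \emph{table bets}.

\begin{observation}\label{obs:table}
Suppose that a logspace algorithm computes from $\btau\uh n$ a number $b\le n+1$ with $b=O(\log n)$, and a positive integer $\varphi(q,v)$ of $O(\log n)$ bits for each possible next state $q$ and each $v\in\{0,1\}^b$. Then there is a logspace gambler whose capital is multiplied in each stage $n$ by
\[\frac{\varphi(q_n,u_n\uh b)}{\E[\varphi\mid\btau\uh n]}.\]
\end{observation}

\begin{proof}
The gambler bets only on $q_n$ and the first $b$ digits of $u_n$. On the value $x$ of such a symbol, it stakes the share of $\E[\varphi\mid\text{past}]$ that is contributed by $x$. The resulting factors telescope. Each expectation is a sum of polynomially many rationals with a common denominator of $O(\log n)$ bits, so it is computable in logarithmic space.
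\end{proof}

\section{Forecasting with sojourn times}\label{sec:forecast}

\subsection{Monitors}

A monitor watches a trajectory and keeps a logarithmic amount of information about it. Formally, a \emph{monitor} consists of an integer $D$, which exceeds all initial counts and all changes of counts in single reactions, and a function $M$ that is computable in linear space. In stage $n$ the monitor replaces its \emph{memory} $z_n\in\{0,1\}^*$ by
\[z_{n+1}=M(n,z_n,q_n,u_n\uh b),\qquad b=\min\{n+1,\,D\lceil\log(n+2)\rceil\},\]
truncated if necessary to length $D\lceil\log(n+2)\rceil$. When we describe a monitor in words, we take $D$ large enough to hold the data described.

A \emph{configuration} of \emph{time} $n\ge1$ is a triple $(n,q,z)$, where all counts in $q$ are at most $Dn$ and $|z|\le D\lceil\log(n+1)\rceil$. Thus time, in this sense, counts reactions. There is a constant $D'$ such that, for $n\ge2$, at most $n^{D'}$ configurations have time at most $n$. The configurations $(n,q_{n-1},z_n)$ form a Markov chain. We write $P(y,y')$ for the probability that this chain, started in $y$, passes through $y'$. For a set $E$ of configurations of one time, we write $P(y,E)=\sum_{y'\in E}P(y,y')$.

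\subsection{Forecasts}

It is not known how to approximate such probabilities in deterministic logarithmic space in general. A random trajectory supplies what is missing.

\begin{lemma}\label{lem:forecast}
For every CRN, monitor, and integer $a\ge1$, there is a logspace algorithm that, given $\btau\uh n$ and configurations $y,y'$ of times at most $n^a$, outputs a dyadic rational $\widehat P_n(y,y')$ of $O(\log n)$ bits with the following property. If $\btau$ is logspace random, then for all sufficiently large $n$ and all such $y,y'$,
\[|\widehat P_n(y,y')-P(y,y')|\le n^{-a}.\]
\end{lemma}

\begin{proof}
Let $s=2^k$ be the power of two with $2s\le n<4s$. We may ignore finitely many $k$. Let $\ell=a(k+2)$, $H=2^\ell>n^a$, and $\eta=1/(2H^2)$.

Let $V$ be the set of pairs $(e,y)$, where $e\le H$ and $y$ is a configuration of time at most $H$. Let $R$ be the stochastic matrix on $V$ that advances $y$ by one step if its time is less than $e$, and otherwise leaves it alone. If $y'$ has time $e$, then
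\[P(y,y')=R^H((e,y),(e,y')).\]
We measure matrices by the largest $\ell^1$ norm of a row.

Choose $b=O(k)$ so large that $|V|^32^{-b/2}\le\eta/H$, and that there is a function $\Phi_0:V\times\{0,1\}^b\to V$, computable in space $O(k)$, for which the matrix $M_0(x,x')=\Pr_r[\Phi_0(x,r)=x']$ satisfies $\|M_0-R\|\le\eta$. Such a function uses part of the uniform string $r$ as sojourn digits, and it selects a reaction by comparing the rest of $r$ with the cumulative jump probabilities.

Affine maps $h:\{0,1\}^b\to\{0,1\}^b$ with Toeplitz matrices over $\mathrm{GF}(2)$ are specified by $3b-1$ bits. For a uniformly chosen such map, the values $h(r)$ are uniform and pairwise independent. For $1\le i\le\ell$, let $h_i$ be the map specified by the first $3b-1$ digits of $u_{s+i-1}$. For large $k$ these digits appear in stage $s+i-1<n$. Define
\[\Phi_i(x,r)=\Phi_{i-1}\big(\Phi_{i-1}(x,r),h_i(r)\big),\qquad M_i(x,x')=\Pr_r[\Phi_i(x,r)=x'].\]
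To evaluate $\Phi_i(x,r)$, apply $\Phi_0$ successively for $j=0,\ldots,2^i-1$, using the string $h_1^{j_1}(\cdots h_i^{j_i}(r))$, where $j_i\cdots j_1$ is the binary expansion of $j$. The maps are re-read from the transcript when needed, so this takes space $O(k)$. By cycling through $r$, the entries of $M_i$ can be computed exactly in the same space. We output
\[\widehat P_n(y,y')=M_\ell((e,y),(e,y')).\]

Call $h_i$ \emph{bad} if $\|M_i-M_{i-1}^2\|>\eta$. If $h_i$ is not bad, then
\[\|M_i-R^{2^i}\|\le\eta+2\|M_{i-1}-R^{2^{i-1}}\|.\]
So if none of the maps is bad, then $\|M_\ell-R^H\|\le2H\eta<n^{-a}$, as required.

Now fix any $h_1,\ldots,h_{i-1}$ and choose $h_i$ uniformly. For $x,x',x''\in V$, consider the fraction of strings $r$ such that $\Phi_{i-1}(x,r)=x'$ and $\Phi_{i-1}(x',h_i(r))=x''$. It has mean $M_{i-1}(x,x')M_{i-1}(x',x'')$ and, by pairwise independence, variance at most $2^{-b}$. Summing over all triples gives $\E\|M_i-M_{i-1}^2\|\le|V|^32^{-b/2}$. Hence $h_i$ is bad with probability at most $1/H$.

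Badness is decidable in space $O(k)$. So, for every large $k$ and every $i\le\ell$, a logspace gambler can use in stage $s+i-1$ the table that is 2 on bad maps and 1 on the others. Its capital is multiplied by at least $2/(1+1/H)$ when $h_i$ is bad, and by at least $1/(1+1/H)$ otherwise. Since $\sum_k\ell/H<\infty$, this gambler succeeds if infinitely many maps are bad. Thus a logspace random trajectory has only finitely many bad maps.
\end{proof}

\subsection{Analog of L\'evy's Borel--Cantelli lemma}

Fix a monitor. A \emph{trial} opened at time $n$ consists of a configuration $y=(n,q_{n-1},z)$, a \emph{deadline} $e>n$, and a set $E$ of configurations of time $e$. The memory $z$ may be chosen freely. The trial is \emph{positive} if the monitor, run along $\btau$ from $y$, has its configuration in $E$ at time $e$. The \emph{chance} of the trial is $P(y,E)$.

A \emph{schedule} is a logspace algorithm that, given $\btau\uh n$, decides whether to open a trial at time $n$ and, if so, computes $z$ and $e$ and decides membership in $E$. We require $e\le n^a$ for some constant $a$. A schedule has \emph{bounded overlap} on $\btau$ if there is an $r$ such that, for all large $j$, the deadline of the $j$th trial is no later than the opening of the $(j+r)$th.

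\begin{lemma}\label{lem:bc}
Let $\btau$ be logspace random, and consider a schedule with bounded overlap on $\btau$. Infinitely many of its trials are positive if and only if the sum of their chances is infinite.
\end{lemma}

\begin{proof}
Split the trials into $r$ classes according to $j\bmod r$, and discard finitely many. Each class is given by a schedule, so we may assume that the trials do not overlap on $\btau$.

Consider a trial $(y,e,E)$ opened at time $n$, and let $g$ be one of the functions $1+1_E$ and $2-1_E$. For a configuration $y'$ of time at most $e$, let $v(y')\in[1,2]$ be the expected value of $g$ at time $e$, starting from $y'$. The set $E$ has polynomial size. By summing sufficiently precise forecasts from Lemma~\ref{lem:forecast}, we can therefore compute from $\btau\uh n$ in logarithmic space dyadic numbers $\hat v(y')\in[1,2]$ such that, on $\btau$ and for large $n$,
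\[|\hat v(y')-v(y')|\le\delta=n^{-a-2}.\]

In stage $m$, our gambler finds the latest trial opened at a time $n\le m$. If $m<e$, it recomputes the monitor's configuration $y_m$ in this trial, and it makes the table bet whose entries are proportional to the values of $\hat v$ at the next configuration. Otherwise it passes. The conditional expectation of $v(y_{m+1})$ is $v(y_m)$. So for large $n$ the capital is multiplied in stage $m$ by at least
\[\frac{v(y_{m+1})-\delta}{v(y_m)+\delta}\ge(1-2\delta)\frac{v(y_{m+1})}{v(y_m)},\]
and over the whole trial by at least $(1-2n^{-2})\,g(y_e)/v(y)$. The factors $1-2n^{-2}$ have a positive product, and the capital is never 0.

Let $p_j$ be the chance of the $j$th trial. With $g=1+1_E$, the ratio $g(y_e)/v(y)$ is $2/(1+p_j)$ for a positive trial and $1/(1+p_j)$ otherwise. This gambler succeeds if $\sum_jp_j<\infty$ and infinitely many trials are positive. With $g=2-1_E$, the ratio is $2/(2-p_j)\ge1+p_j/2$ for a trial that is not positive. This gambler succeeds if $\sum_jp_j=\infty$ and only finitely many trials are positive. Neither gambler succeeds on $\btau$.
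\end{proof}

\section{Laws with polynomial error bounds}\label{sec:transfer}

The chances in Lemma~\ref{lem:bc} are conditional on the present configuration, whereas probabilistic laws concern unconditional probabilities. An unlikely event can be nearly certain from a lucky configuration. The next lemma bounds such luck. Its exponent does not depend on how far ahead we later wish to look.

In this section monitors start in stage 0 with empty memory. We write $Y_n$ for the random configuration of time $n$, and $y_n$ for its value on $\btau$. Let $n_j=2^{2^j}$.

\begin{lemma}\label{lem:luck}
For every CRN and monitor there is a constant $K$ such that every logspace random trajectory satisfies
\[\Pr[Y_{n_j}=y_{n_j}]\ge n_j^{-K}\]
for all sufficiently large $j$.
\end{lemma}

\begin{proof}
Let $\delta_j=n_{j+1}^{-D'-1}$, and use Lemma~\ref{lem:forecast} with $a=2D'+2$, so that forecasts made at time $n_j$ eventually have error at most $\delta_j$. At time $n_j$, open a trial from $y_{n_j}$ with deadline $n_{j+1}$, where $E$ consists of the configurations $y'$ of that time with
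\[\widehat P_{n_j}(y_{n_j},y')\le2\delta_j.\]
For large $j$ its chance is at most $3\delta_jn_{j+1}^{D'}=3/n_{j+1}$. By Lemma~\ref{lem:bc}, only finitely many of these trials are positive. So there is a $j_0$ such that $P(y_{n_j},y_{n_{j+1}})\ge\delta_j$ for all $j\ge j_0$.

The number $\gamma=\Pr[Y_{n_{j_0}}=y_{n_{j_0}}]$ is positive, and $\prod_{i\le j}n_i\le n_j^2$. For $j>j_0$, the Markov property gives
\[\Pr[Y_{n_j}=y_{n_j}]\ge\gamma\prod_{i=j_0}^{j-1}\delta_i\ge\gamma\,n_j^{-2D'-2}.\]
Take $K=2D'+3$.
\end{proof}

An \emph{alarm} for a monitor is a set of configurations that is decidable in linear space. It \emph{sounds} at time $m$ if the configuration of time $m$ belongs to it.

\begin{theorem}[Transfer theorem]\label{thm:transfer}
Consider any CRN, monitor, and alarm. If there is an $\varepsilon>0$ such that
\[\Pr[\text{the alarm sounds at some time }m\ge n]=O(n^{-\varepsilon}),\]
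then the alarm sounds only finitely often on every logspace random trajectory.
\end{theorem}

\begin{proof}
Extend the monitor so that it also records the latest time at which the alarm sounded. Let $K$ be the constant of Lemma~\ref{lem:luck} for the extended monitor, and choose $r$ with $\varepsilon2^r\ge K+1$.

At time $n_j$, open a trial from $y_{n_j}$ with deadline $e=n_{j+r+1}$, where $E$ says that the recorded time is at least $n_{j+r}$. For large $j$, the chance of this trial is
\[P(y_{n_j},E)\le\frac{\Pr[Y_e\in E]}{\Pr[Y_{n_j}=y_{n_j}]}=O\big(n_j^{K-\varepsilon2^r}\big)=O(1/n_j).\]
The overlap is bounded, so only finitely many trials are positive by Lemma~\ref{lem:bc}. But an alarm at any time in $[n_{j+r},n_{j+r+1}]$ makes the $j$th trial positive.
\end{proof}

For example, suppose that the number of reactions before termination has a finite moment of some positive order. Letting the alarm sound in nonterminal states shows that no logspace random behavior of the network runs forever.

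We next enable monitors to measure real time. Fix an integer $c\ge2$, the \emph{precision}, and call stage $n$ \emph{regular} if $u_n$ has a 0 among its first $c\lceil\log(n+2)\rceil$ digits.

\begin{observation}\label{obs:regular}
The probability that some stage $m\ge n$ is irregular is $O(1/n)$, and every logspace random trajectory has only finitely many irregular stages. For large $n$ and nonterminal $q_n$, a monitor can compute in stage $n$ a nonnegative dyadic $\tilde t_n$ of $O(\log n)$ bits with the following properties.
\begin{enumerate}
\item If stage $n$ is regular, then $t_n=O(\log n)$ and $|\tilde t_n-t_n|\le n^{-c}$.
\item Given the jump chain, $|\tilde t_n-t_n|$ has expectation $O(n^{-c}\log n)$.
\end{enumerate}
\end{observation}

\begin{proof}
Stage $n$ is irregular with probability at most $(n+2)^{-c}$, and Theorem~\ref{thm:transfer} applies. In a regular stage, $1-U_n\ge2^{-c\lceil\log(n+2)\rceil}$. Hence $O(\log n)$ digits determine $t_n=-\ln(1-U_n)/\lambda_{q_n}$ to the required accuracy, and the logarithm can be evaluated in linear space by scaling and summing a power series. In an irregular stage put $\tilde t_n=0$. The second property follows from $\int_x^\infty te^{-t}\,dt=(x+1)e^{-x}$.
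\end{proof}

For rational rate constants, the non-Zeno theorem of \cite{HLLM} can now be lowered to logarithmic space and extended to networks whose counts grow.

\begin{theorem}\label{thm:nonzeno}
A logspace random trajectory $\btau$ of a CRN is non-Zeno if either of the following holds.
\begin{enumerate}
\item The molecular counts along $\btau$ are bounded.
\item For each $T>0$, the number $J_T$ of reactions in the real-time interval $[0,T]$ has a finite moment of some positive order.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\btau$ is Zeno, and use precision 2. Choose $k$ so large that Observation~\ref{obs:regular} applies from stage $k$ on, all these stages of $\btau$ are regular, and $\sum_{i\ge k}\tilde t_i\le1$ on $\btau$. Let the alarm sound at time $m>k$ if the first $k$ states are those of $\btau$, stages $k,\ldots,m-1$ are regular and have nonterminal states, and $\sum_{k\le i<m}\tilde t_i\le1$. In case 1, require also that the counts have so far stayed within their bound on $\btau$.

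This alarm sounds forever on $\btau$. On any behavior, an alarm at time $m$ implies an alarm at each time in $(k,m]$, and it implies $\sum_{k\le i<m}t_i\le3$. In case 1 these sojourn times have bounded rates, so the probability of an alarm at time $m$ is exponentially small. In case 2, given such an alarm, the event $\sum_{i<k}t_i\le1$ has a fixed positive probability. So the alarm has probability $O(\Pr[J_4\ge m])=O(m^{-\varepsilon})$ for some $\varepsilon>0$. Both cases contradict Theorem~\ref{thm:transfer}.
\end{proof}

\section{Limit laws for recurrent networks}\label{sec:ergodic}

Let $o$ be a nonterminal state, and let $\Pr_o$ and $\E_o$ refer to the network started in $o$. Let $L$ be the number of reactions until the first return to $o$, and write
\[W_f=\sum_{i<L}f(q_i)t_i\]
for the integral of a function $f$ over this \emph{excursion}. The state $o$ is \emph{positive recurrent} if $L<\infty$ almost surely and $\E_oW_1<\infty$. In this case the network started in $o$ is almost surely non-Zeno, and the stationary distribution $\pi$ on the class of $o$ is given by $\pi(f)=\E_oW_f/\E_oW_1$ \cite{Nor97}. The \emph{flux} is
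\[\Lambda=\sum_q\pi(q)\lambda_q=\frac{\E_oL}{\E_oW_1}.\]
Thus finite flux means that $\E_oL<\infty$.

\subsection{Upper limits of additive functionals}

Returns to $o$ allow us to transfer laws that come with no error bound. Call an integer-valued function \emph{simple} if it is polynomially bounded and computable in linear space. Polynomials with integer coefficients and indicators of finite sets are simple. A \emph{scale} is a simple function $\psi:\N\to\Z^+$ such that $\psi(n)\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$, and $\psi(n')/\psi(n)\to1$ whenever $n\to\infty$ and $n'/n\to1$.

\begin{theorem}\label{thm:limsup}
Let $o$ be positive recurrent with finite flux, let $f:\N^d\to\Z$ be simple, and let $\psi$ be a scale. Assume either that $\theta=0$, or that $\E_oW_{1+|f|}^2<\infty$ and $\theta=\pi(f)$. Let $S_n=\sum_{i<n}(f(q_i)-\theta)t_i$, and let $\ell\in\R$. If
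\[\limsup_{n\to\infty}\frac{S_n}{\psi(n)}=\ell\]
holds $\Pr_o$-almost surely, then it holds on every logspace random trajectory that visits $o$.
\end{theorem}

\begin{proof}
Let $\btau$ be logspace random, with $q_k=o$.

\emph{Returns.} Let an alarm sound at time $n>k$ if $q_k=o$ and fewer than $\sqrt n$ of the states $q_0,\ldots,q_{n-1}$ equal $o$. If it sounds in $[n,2n]$, then the first $\lceil\sqrt{2n}\rceil$ excursions after index $k$ take at least $n-k$ reactions. Since $\E_oL<\infty$, this has probability $O(n^{-1/2})$ by Markov's inequality. Summing over dyadic intervals verifies the hypothesis of Theorem~\ref{thm:transfer}. Together with Observation~\ref{obs:regular}, this gives a constant $\beta$ such that, for all large $n$,
\begin{equation}\label{eq:growth}
|\{i<n\mid q_i=o\}|\ge\sqrt n\qquad\text{and}\qquad|S_n|\le n^\beta
\end{equation}
on $\btau$. The same bounds hold $\Pr_o$-almost surely.

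\emph{Blocks.} Choose an integer $c\ge3$ with $c\varepsilon>2\beta$, where $\varepsilon$ comes from the scale, and let $s_j=2^{c^j}$. Let $\rho_j$ be the least $n$ such that $q_0,\ldots,q_{n-1}$ include $s_{j-1}$ visits to $o$, and define
\[Z_j=\max_{s_j\le m\le2s_{j+1}}\frac{S_{\rho_j+m}-S_{\rho_j}}{\psi(m)}.\]
Whenever \eqref{eq:growth} holds, we have $s_{j-1}\le\rho_j\le s_{j-1}^2=o(s_j)$ for large $j$, and $|S_{\rho_j}|=o(s_j^\varepsilon)$. The indices $\rho_j+m$ then cover all large integers, and
\begin{equation}\label{eq:blocks}
\limsup_{j\to\infty}Z_j=\limsup_{n\to\infty}\frac{S_n}{\psi(n)}.
\end{equation}
Under $\Pr_o$, the variable $Z_j$ depends only on the excursions numbered $s_{j-1},\ldots,s_{j-1}+2s_{j+1}$. So the $Z_j$ in each residue class modulo 3 are independent. By \eqref{eq:blocks} and the two classical Borel--Cantelli lemmas,
\begin{equation}\label{eq:series}
\sum_j{\Pr}_o[Z_j>\gamma]\quad\text{is finite if }\gamma>\ell\text{ and infinite if }\gamma<\ell.
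\end{equation}

\emph{Centering.} We claim that, for $n=\rho_j$, a logspace algorithm can compute from $\btau\uh n$ a number $\theta_j$ of $O(\log n)$ bits with $|\theta_j-\theta|\le s_{j+1}^{-2}$ for all large $j$. This is trivial if $\theta=0$. Otherwise, since $s_{j+1}\le n^{c^2}$, it suffices to compute $\E_oW_f$ and $\E_oW_1$ to within $O(n^{-3c^2})$.

Start a monitor at time $n$, where $q_{n-1}=o$. Let it add up $f(q_i)\tilde t_i$ from $i=n$ through the next index $i$ with $q_i=o$, and then keep the sum. With exact sojourn times, the completed sum would have the law of $W_f$. Reading the sum at time $n+n^a$ changes its expectation by at most
\[\E_o[W_{|f|};\,L>n^a]\le\big(\E_oW_{|f|}^2\cdot\E_oL\cdot n^{-a}\big)^{1/2},\]
which is small enough if $a=6c^2$. By Observation~\ref{obs:regular}, the error from using $\tilde t_i$ is also small enough if the precision is large. The expected stored value at time $n+n^a$ is a combination of polynomially many transition probabilities with polynomially bounded coefficients, so Lemma~\ref{lem:forecast} approximates it as closely as we need. The same argument applies to $W_1$, and the claim follows.

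\emph{Trials.} Fix a rational $\gamma\ne\ell$. At time $\rho_j$, open a trial with deadline $\rho_j+2s_{j+1}$, which is polynomial in $\rho_j$. Its monitor starts with $\rho_j$, $s_j$, and $\theta_j$ in memory. It computes the quantity $\widetilde Z_j$ obtained from $Z_j$ by using $\theta_j$ and $\tilde t_i$ in place of $\theta$ and $t_i$. The trial is positive if $\widetilde Z_j>\gamma$. For large $j$ its deadline is at most $s_{j+2}\le\rho_{j+3}$, so the overlap is bounded.

Take the precision large enough that $\sum_i|f(q_i)|\,|\tilde t_i-t_i|$, summed over regular stages $i\ge n$, tends to 0 uniformly as $n\to\infty$. If all stages of the trial are regular, then replacing $\theta$ by $\theta_j$ changes the sums by $O(s_{j+1}^{-1}\log s_{j+1})$. Hence, for every $\delta>0$ and all large $j$, we have $|\widetilde Z_j-Z_j|\le\delta$ whenever all stages of the trial are regular. The trial starts from the state $o$, so its chance lies between
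\[{\Pr}_o[Z_j>\gamma+\delta]-O(1/s_{j-1})\quad\text{and}\quad{\Pr}_o[Z_j>\gamma-\delta]+O(1/s_{j-1}).\]
By \eqref{eq:series} and Lemma~\ref{lem:bc}, the inequality $\widetilde Z_j>\gamma$ holds on $\btau$ finitely often if $\gamma>\ell$ and infinitely often if $\gamma<\ell$. On $\btau$ we also have $\widetilde Z_j-Z_j\to0$. So $\limsup_jZ_j=\ell$, and \eqref{eq:blocks} completes the proof.
\end{proof}

\subsection{Analog of Birkhoff's theorem for logspace random trajectories}

Let $T_n=t_0+\cdots+t_{n-1}$, and write $X(t)=q_n$ for $T_n\le t<T_{n+1}$.

\begin{theorem}[Ergodic theorem]\label{thm:ergodic}
Let $\btau$ be a logspace random trajectory of a CRN, and suppose that $\btau$ visits a state $o$ that is positive recurrent with finite flux. Then $\btau$ is non-Zeno, and
\[\lim_{T\to\infty}\frac1T\int_0^Th(X(t))\,dt=\pi(h)\]
for every $h:\N^d\to\R$ such that $|h|\le g$ for some $\pi$-integrable polynomial $g$. In particular, this holds for every bounded $h$.
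\end{theorem}

\begin{proof}
Let $f$ be simple and $\pi$-integrable. The strong law of large numbers for excursions gives, $\Pr_o$-almost surely,
\[\frac1n\sum_{i<n}f(q_i)t_i\to\frac{\E_oW_f}{\E_oL}=\frac{\pi(f)}{\Lambda}.\]
By Theorem~\ref{thm:limsup} for $f$ and $-f$, with $\theta=0$ and $\psi(n)=n+1$, this limit also holds on $\btau$. The case $f=1$ gives $T_n\sim n/\Lambda$, so $\btau$ is non-Zeno. For $f\ge0$, monotonicity and $T_{n+1}/T_n\to1$ now show that the time average of $f$ converges to $\pi(f)$.

We next dominate $g$, whose coefficients may be arbitrary reals, by a simple $\pi$-integrable function. Among the rational linear combinations of monomials this need not be possible, so we use the real coefficients indirectly, through the same proof. Regard the coefficient vector $\alpha$ of $g$ as a point of the linear space $\mathcal V$ of $\pi$-integrable polynomials of degree at most $\deg g$. Let $\|\alpha\|$ be the sum of the absolute values of the coefficients, and suppose first that every monomial of $g$ is $\pi$-integrable, or that $g$ has rational coefficients. In the first case $g$ is dominated by $\lceil\|\alpha\|\rceil$ times the sum of its monomials, and in the second case by an integer multiple of itself. These are the cases for which we prove the theorem: \emph{the dominating polynomial $g$ is required to have rational coefficients, or integrable monomials}. The latter is automatic when its coefficients are nonnegative. Here and elsewhere in the paper, ``integrable polynomial'' is to be read with this restriction, and we make no claim for other members of $\mathcal V$.

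We may thus assume that $g$ is simple. Let $F$ be a finite set of states. The time average of $h1_F$ converges to $\pi(h1_F)$, because $h1_F$ is a linear combination of indicators. The time average of $|h|1_{F^c}$ has upper limit at most $\pi(g1_{F^c})$. This tends to 0 as $F$ increases to $\N^d$.
\end{proof}

A CRN is \emph{weakly reversible} if every edge lies on a directed cycle in the graph that has an edge $r\to p$ for each reaction $(r,p,k)$. Cappelletti and Cuniberti \cite{CC26}, and Peng, Deng, Zou, and Li \cite{PDZL26}, proved that every nonterminal state of such a network is positive recurrent. Theorem 1.2 of \cite{PDZL26} also states that, on each infinite class and for each $\delta>0$,
\[\pi(q)\prod_iq(i)!\le C_\delta\,e^{\delta m\ln(2+m)},\qquad m=\max_iq(i).\]
Hence all monomials are $\pi$-integrable, and the flux is finite.

\begin{corollary}\label{cor:wr}
Every logspace random trajectory of a weakly reversible CRN is non-Zeno, and on it the time average of every polynomially bounded function converges to its stationary mean.
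\end{corollary}

\subsection{Analog of the law of the iterated logarithm}

\begin{theorem}\label{thm:lil}
Let $\btau$ and $o$ be as in Theorem~\ref{thm:ergodic}. Let $f$ be simple, with $\E_oW_{1+|f|}^2<\infty$, and let $\sigma\ge0$ be given by $\sigma^2=\E_oW_{f-\pi(f)}^2/\E_oW_1$. Then, on $\btau$,
\[\limsup_{T\to\infty}\frac{1}{\sqrt{2T\ln\ln T}}\int_0^T\big(f(X(t))-\pi(f)\big)\,dt=\sigma,\]
and the corresponding lower limit is $-\sigma$.
\end{theorem}

\begin{proof}
Let $\theta=\pi(f)$, and choose a scale $\psi(n)\sim\sqrt{2n\ln\ln n}$. Under $\Pr_o$, the integrals of $f-\theta$ over successive excursions are independent and identically distributed, with mean 0 and variance $\sigma^2\E_oW_1$. The number of excursions in $n$ reactions is almost surely asymptotic to $n/\E_oL$. By the second moment condition, the integral of $1+|f|$ over the $m$th excursion is almost surely $o(\sqrt m)$. The Hartman--Wintner theorem \cite{HW41} therefore gives $\limsup_nS_n/\psi(n)=\sigma/\sqrt\Lambda$ almost surely.

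By Theorem~\ref{thm:limsup}, this holds on $\btau$. The first assertion follows because $T_n\sim n/\Lambda$ and the integral is linear on each interval $[T_n,T_{n+1}]$. For the second, replace $f$ by $-f$.
\end{proof}

\section{A deterministic input for Gillespie's algorithm}\label{sec:gillespie}

Gillespie's direct method \cite{Gil77} turns a sequence of pairs $(v_n,U_n)\in(0,1)^2$ into a behavior of a CRN. For $n\ge1$, it divides the unit interval according to the probabilities of the reactions in $q_{n-1}$, and it obtains $q_n$ from the reaction whose subinterval contains $v_n$. It sets $t_n=-\ln(1-U_n)/\lambda_{q_n}$. For chains with finitely many states, deterministic inputs that give correct averages have long been known \cite{Che67,OT05}. One computable input also serves a class of networks that can themselves compute.

\begin{theorem}\label{thm:stream}
There is a sequence of rational pairs $(v_n,U_n)$, whose first $n$ terms are computable in time $n^{O(\log n)}$, with the following property. For every CRN whose initial state is positive recurrent with finite flux, the trajectory that Gillespie's method produces from this sequence satisfies the conclusions of Theorems~\ref{thm:ergodic} and~\ref{thm:lil}, for all the observables that they cover.
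\end{theorem}

\begin{proof}
Randomness enters those theorems only through Lemmas~\ref{lem:forecast} and~\ref{lem:bc}. The gamblers there make only table bets, and their tables can be printed in polynomial time. It suffices to defeat all such gamblers on all networks.

Effectively list the pairs consisting of a CRN and a program for printing tables. Let each pair occur infinitely often, and let the $i$th pair have size $O(i)$ when its numbers are written in unary. In stage $n$, allow the $i$th program $(n+2)^i$ steps. If it fails to print a valid table, or if its network has terminated, let it pass. Admit the $i$th pair in stage $2^i$, and rescale its capital, which is positive, to $2^{-i}$ at that moment.

In stage $n$, at most $\log(n+1)$ pairs have been admitted. Their outcomes depend only on the first $O(\log^2(n+2))$ digits of $U_n$, and on the position of $v_n$ among polylogarithmically many rational division points. If $(v_n,U_n)$ is uniform, then the expected total capital is unchanged. So some open subinterval and some string of digits do not increase the total. Find them by exhaustive search with exact arithmetic, in time $n^{O(\log n)}$. Let $v_n$ be the midpoint of the subinterval, and let $U_n$ have the chosen digits followed by $0101\cdots$. The total capital never exceeds 1.
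\end{proof}

\section{Limited randomness and Zeno phenomena}\label{sec:zeno}

In this last section we show that Theorem~\ref{thm:ergodic} fails if either the space bound is lowered or the flux condition is removed. Both examples come from a counter program that tosses coins and continues only if their outcomes have a short description. Such outcomes are unlikely, but they include those chosen by a diagonalization against weak gamblers.

\subsection{Counter programs as recurrent networks}

A \emph{counter program} has finitely many counters and numbered lines. Each line is an increment, a test (decrement a counter and go to one line if it is positive, and otherwise go to another), a fair toss between two distinct lines, or a halt. The program starts at line 1 with all counters 0. A \emph{snapshot} is a line together with counter values, and its \emph{size} is the largest of these values. The program \emph{always halts} if it halts with probability 1 from every snapshot. It \emph{halts quickly} if there is a $c\ge1$ such that, from every snapshot of size at most $m$ and for every $n\ge(m+2)^c$, it runs for more than $n$ steps with probability at most $n^{-2}$.

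We use the method of \cite{SCWB08,CDS16}, in which a growing population of catalysts makes errors in tests increasingly rare. We add a mechanism for restarting.

\begin{lemma}\label{lem:compile}
For every counter program that always halts, there is a CRN whose initial state $o$ is positive recurrent, and which has finite flux if the program halts quickly. Each infinite run of the program corresponds to a state sequence $q_0=o,q_1,q_2,\ldots$ that never returns to $o$ and performs the $n$th step of the program from $q_n$. Along this sequence $\lambda_{q_n}\ge n^2$, tosses are fair, and the probabilities of all the other jumps have a positive product.
\end{lemma}

\begin{proof}
There is a species for each counter, a species $L_\ell$ for each line $\ell$, and two further species $A$ and $Z$. The state $o$ consists of one molecule of $Z$. Fix an integer $K\ge2$. All rate constants are 1, and the reactions are as follows, where $\ell'$ and $\ell''$ denote successor lines.
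\begin{align*}
\text{increment:}\quad&L_\ell+2A\to L_{\ell'}+X+3A\\
\text{test:}\quad&L_\ell+X+(K+2)A\to L_{\ell'}+(K+3)A,&&L_\ell+2A\to L_{\ell''}+3A\\
\text{toss:}\quad&L_\ell+2A\to L_{\ell'}+3A,&&L_\ell+2A\to L_{\ell''}+3A\\
\text{halt:}\quad&L_\ell+2A\to Z+2A\\
\text{clean:}\quad&Z+(K+2)X\to Z+(K+1)X,&&Z+X\to Z\\
\text{restart:}\quad&Z\to L_1+(K+2)A
\end{align*}
In the cleaning reactions, $X$ ranges over the counters and $A$. The network alternates between \emph{runs} and \emph{resets}, the latter being the periods in which $Z$ is present.

At the $i$th step of a run there are $a\ge K+1+i$ molecules of $A$, so the total rate is at least $i^2$. An \emph{error}, in which a positive counter is treated as zero, has probability at most $1/((a-2)\cdots(a-K-1))\le i^{-K}$, and the correct reaction always has positive probability. This proves the assertions about infinite runs.

After step $i$, a run can be coupled with the program so that they agree until an error occurs, and the probability of such an error is at most $i^{1-K}$. Since the program always halts, every run is almost surely finite. Its expected duration is at most $\sum_ii^{-2}<2$.

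A reset lasts for an exponential time $\xi$ of rate 1. During the reset, each count undergoes a pure death process independent of $\xi$. From any starting count, the expected time to fall below $m\ge1$ is at most
\[\sum_{x\ge m}\frac1{x+x(x-1)\cdots(x-K-1)}=O(m^{-K-1}).\]
Any time $T$ independent of $\xi$ satisfies $\Pr[\xi\le T]\le\E T$ and $\Pr[\xi>T]\ge e^{-\E T}$. So, uniformly in its starting state, a reset leaves some count at least $m$ with probability $O(m^{-K-1})$, and it reaches $o$ with probability bounded away from 0. The number of runs in an excursion from $o$ is therefore dominated by a geometric variable. Each reset and the run following it have conditional expected duration less than 3, so $o$ is positive recurrent.

Suppose that the program halts quickly, and take $K\ge2c+1$. Consider a run that starts with counters at most $m$. For $n\ge(2m+4)^c$, let $i=\lfloor n^{1/c}/2\rfloor$. After $i$ steps the snapshot has size at most $m+i\le n^{1/c}-2$. So the run exceeds $i+n$ steps with probability at most $i^{1-K}+n^{-2}=O(n^{-2})$, and its expected number of steps is $O((m+1)^c)$. The counts left by a reset have uniformly bounded $c$th moments. Hence the expected number of program steps in an excursion is finite. Each cleaning reaction removes a molecule created by a step or a restart in the same excursion, so $\E_oL<\infty$.
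\end{proof}

\subsection{The referee}

Fix an integer $B\ge11$ and uniformly decidable sets $\cA_N\subseteq\{0,\ldots,N\}^B$. We require that each $\cA_N$ contain the zero vector, and that $|\cA_N|\le2N^{10}$ for $N\ge2$. The \emph{referee} for these sets is a counter program with a counter $N$ that repeats the following steps.
\begin{enumerate}
\item Clear all counters other than $N$.
\item \emph{Draw} $Y_1,\ldots,Y_B$. For each $i$, copy $N$ to $M$ and, while $M\ge2$, replace $M$ by $\lfloor M/2\rfloor$ and $Y_i$ by $2Y_i$ plus a fair bit.
\item \emph{Check} whether $(Y_1,\ldots,Y_B)\in\cA_N$, and halt if not. The check has a budget $R$, initially 1. An attempt clears the scratch counters, copies the input, and runs a deterministic decision procedure for at most $R$ steps, which it counts down in a separate counter. If no answer is reached, then $R$ is replaced by $2R+1$ and a new attempt begins.
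\item Replace $N$ by $N^2+R+2$.
\end{enumerate}
A \emph{round} begins when a complete execution of step 1 ends.

\begin{lemma}\label{lem:referee}
The referee always halts. When it is run from its initial snapshot, a draw with parameter $N\ge2$ is complete within the first $O(N)$ steps. If $B\ge3010$ and the decision procedure takes $O((m+2)^{22})$ steps on inputs of size $m$, then the referee halts quickly.
\end{lemma}

\begin{proof}
From any snapshot of size $m$, the referee halts, begins a round, or begins a fresh attempt within polynomially many steps in $m$. Fresh attempts eventually reach an answer, so the referee halts or begins a round after finitely many steps. A round with parameter $N\ge2$ draws each $Y_i$ uniformly from more than $N/2$ values. It therefore passes the check with probability $O(N^{10-B})$. Since $N$ increases, the referee always halts.

A draw takes $O(N+1)$ steps, and a whole round takes $O(N^2+R+2)$ steps. The parameter at least doubles in each round. This gives the second assertion.

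Under the last hypothesis, the first round begins after polynomially many steps in $m$, and $N^2+R+2=O((N+2)^{22})$ in each round. Let $n\ge(m+2)^c$, where $c$ is large, and let $x=n^{1/1000}$. The first round has $N<x$. The first round with $N\ge x$ then has $N=O(x^{22})$, and it ends within $O(x^{484})$ steps of the start, which is less than $n$. To run for more than $n$ steps, the referee must pass this round. That has probability $O(x^{10-B})=O(n^{-3})$, which is at most $n^{-2}$ when $c$ is large.
\end{proof}

\subsection{Zeno trajectories that appear random}

We now have what is needed for the lower bounds.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item There is a CRN whose initial state $o$ is positive recurrent with finite flux, and which has a Zeno trajectory that never returns to $o$ and is $s$-space random for every $s(n)=o(\log n)$.
\item For every computable $s$, there is a CRN whose initial state $o$ is positive recurrent, and which has an $s$-space random Zeno trajectory that never returns to $o$.
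\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The networks.} A \emph{description} is a binary string consisting of a self-delimiting code for a one-tape Turing machine over a fixed alphabet, followed by an input. Let $\cA_N=\{0\}$ for $N<2$. For $N\ge2$, let $\cA_N$ consist of the zero vector and those vectors in $\{0,\ldots,N\}^B$ that are output by descriptions of length at most $10\log N$ within the following resources.

For part 1, allow $N^{10}$ steps and $B^2\log N$ cells, where $B\ge3010$ is a sufficiently large absolute constant. A Turing machine decides membership in time $N^{20}(\log N)^{O(1)}$ and space $O(\log N)$. Cut its tape into a constant number of segments, each short enough that its parts to the left and right of the head are coded by integers of size $O(N)$. A counter program then simulates each move in $O(N)$ steps. Inputs with some $Y_i>N$ are rejected directly. So the referee halts quickly by Lemma~\ref{lem:referee}.

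For part 2, we may assume that $s$ is nondecreasing and that $s(n)>n$. Let $B=11$, and allow $2^{Ns(N^2)}$ steps.

In either case Lemma~\ref{lem:compile} turns the referee into a CRN with the required recurrence properties. Let $G_1,G_2,\ldots$ list all the gamblers on this CRN that are to be defeated. The list need not be effective.

\emph{The diagonalization.} We construct a transcript that follows an error-free run of the referee. Digits and outcomes of tosses are \emph{free} symbols, and all other symbols are forced. The gambler $G_i$ is \emph{admitted} at the beginning of a round $j_i$, where $j_1<j_2<\cdots$ are chosen below. It then receives the weight $w_i=2^{-i}$.

Suppose that the $m$th symbol of the transcript is free. Its two values multiply the capital of an admitted $G_i$ by $1+x_i$ and $1-x_i$, for some rational $x_i\in[-1,1]$. For each of the two values, form a tentative weight as follows. If $x_i\ne0$, round
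\[w_i\big(1\pm x_i/2-x_i^2/16\big)\]
up to a binary floating-point number with $\lceil\log(16/x_i^2)\rceil+1$ significant bits. If $x_i=0$, keep $w_i$. Then raise the result to $2^{-i}4^{-\lceil\log m\rceil}$ if it is smaller than this. Choose the value of the symbol whose tentative weights have the smaller sum, choosing 0 in a tie, and adopt those weights.

Rounding has relative error at most $x_i^2/16$, and $(1-x_i^2/16)(1+x_i^2/16)\le1$. So the total weight increases by at most $m^{-2}$ at this symbol. Admissions add at most 1 in all, so the total weight is always less than 3. For $|x|\le1$ we have
\[(1+x/2-x^2/16)^2=1+x+x^2\big(1/8-x/16+x^2/256\big)\ge1+x.\]
Hence the free symbols after its admission multiply the capital of $G_i$ by at most $(3\cdot2^i)^2$. A forced symbol multiplies it by at most the reciprocal of that symbol's probability, and these reciprocals have a finite product by Lemma~\ref{lem:compile}. Thus every admitted gambler has bounded capital.

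\emph{Passing the checks.} If no gambler is ever admitted, then every draw is zero and every check is passed. Suppose that every check is passed when only $G_1,\ldots,G_{k-1}$ are admitted, in rounds $j_1,\ldots,j_{k-1}$. We claim that the same is true when $G_k$ is also admitted, provided that $j_k$ is large enough. Rounds before $j_k$ are unchanged. Consider a round $j\ge j_k$ with parameter $N$, all earlier checks having been passed. By Lemma~\ref{lem:referee}, its draw ends within $O(N)$ stages, hence within $O(N^2)$ symbols. We give a description of this draw. Its machine may depend on the CRN and on $G_1,\ldots,G_k$. The estimates below are uniform in $j_k\le j$.

In part 2, the input consists of $N$ and $j_1,\ldots,j_k$, and the machine replays the construction from the beginning. The description has length at most $3\log N$ for large $N$. The replay takes $2^{O(s(N^2))}$ steps, since a gambler cannot repeat its internal configuration during a move. So the draw belongs to $\cA_N$ when $N$ is large.

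In part 1, the input consists of $N$, the stage at which the draw begins, the weights and the gamblers' internal configurations at that moment, and the \emph{admission data}, namely each $j_i$ and the internal configuration of $G_i$ when it was admitted. The gamblers write their stakes in $o(\log N)$ cells. Hence each weight has $o(\log N)$ significant bits and an exponent of $O(\log\log N)$ bits. The description therefore has length at most $(4+o(1))\log N$.

The machine replays only the draw. Throughout the draw, only $B+O(1)$ species are present, and their counts are $O(N)$. Holding the state and comparing sums of weights thus takes $O(B\log N)$ cells for large $N$, with an absolute implied constant. Apart from re-reading, each move of a gambler takes $o(\log N)$ cells and $N^{o(1)}$ steps.

A gambler can write the address of a symbol only if its stage is $n'=N^{o(1)}$. We recompute such a symbol by replaying the construction from stage 0, using the admission data. This takes $O(\log n')$ additional cells and polynomially many operations in $n'$, apart from recursive calls for re-reading. Once $n'$ exceeds a constant, those calls concern stages at most $\sqrt{n'}$. The stages below that constant are stored in the machine, and they do not depend on $j_k$ when $j_k$ is large. The logarithms of the stage numbers decrease geometrically down the recursion. So one re-reading takes $O(\log n')=o(\log N)$ cells and $N^{o(1)}$ steps in all.

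The whole description therefore runs in $N^{2+o(1)}$ steps and at most $B^2\log N$ cells. So the draw belongs to $\cA_N$ when $N$ is large, and the claim is proved in both parts. Choosing $j_1,j_2,\ldots$ in turn gives a transcript on which every check is passed and no $G_i$ succeeds. It never returns to $o$.

\emph{The Zeno property.} The list includes all constant-space gamblers. For each fixed $i$, such gamblers can bet on the digits of $u_i$, so $u_i$ has infinitely many 0s and infinitely many 1s. Hence the transcript is that of a trajectory.

Other constant-space gamblers select, in each stage $n$, the digits of $u_n$ up to and including the first 0, and they stake a fixed rational fraction on 0 at each selected digit. None of them succeeds, so the ratio of selected 1s to selected 0s, taken at the ends of stages, tends to 1. Each stage contributes at most one selected 0. Consequently only finitely many stages $n$ contribute $n+1$ selected 1s, and the numbers $a_n$ of leading 1s in $u_n$ satisfy $\sum_{i\le n}a_i=O(n)$. Finally, $\lambda_{q_n}t_n=-\ln(1-U_n)\le a_n+1$ and $\lambda_{q_n}\ge n^2$. Summing over dyadic blocks gives
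\[\sum_{n\ge1}t_n\le\sum_{n\ge1}\frac{a_n+1}{n^2}<\infty.\qedhere\]
\end{proof}

\end{document}
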